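\documentclass[12pt,a4paper]{article}
\usepackage{mathptmx,amsmath,amssymb,amsthm,enumerate}

\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Spectra of large reflexive and Moore-Penrose inverse matrices by integration by parts}
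\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bodnar and Parolya gave equations for the limiting spectral distributions of the Moore-Penrose inverse and of a reflexive inverse of a singular sample covariance matrix. We derive both equations from one elementary integration by parts formula. The proof needs only two moments and uses neither free probability nor any earlier limit theorem for random matrices. It also determines exactly when the two limits exist.
\end{abstract}

\section{Introduction}

Let $\bX_n$ be a $p\times n$ matrix whose entries are independent copies of a real random variable $\xi$ with $E\xi=0$ and $E\xi^2=1$, and let $\bSigma=\bSigma_n$ be a $p\times p$ population covariance matrix. We work in the regime $p/n\to c\in(1,\infty)$ as $n\to\infty$. Put
\[
\bX=n^{-1/2}\bX_n,\qquad \bY=\bSigma^{1/2}\bX,\qquad \bW=\bX\bX'.
\]
The sample covariance matrix $\bS=\bY\bY'$ is singular for $p>n$, and we consider two substitutes for its inverse:
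\begin{itemize}
\item the Moore-Penrose inverse $\bS^+=(\bY\bY')^+$;
\item the reflexive inverse $\bS^-=\bSigma^{-1/2}\bW^+\bSigma^{-1/2}$.
\end{itemize}

The main theorem of Bodnar and Parolya \cite[Theorem 1]{BP20} describes the limiting spectra of both matrices. Its part on $\bS^+$ is taken from \cite{BDP16}, where it is deduced from Silverstein's theorem \cite{S95}. For $\bS^-$, the limit is treated as a free multiplicative convolution and is computed from the subordination theorem \cite{BB07} and the explicit Marchenko-Pastur transform. This presupposes that $\bW^+$ and $\bSigma^{-1}$ are asymptotically free. One can shorten the algebra with the $S$-transform, but the probabilistic work still lies in the freeness statement. It has to cover entries with only two moments, the discontinuous map $\bW\mapsto\bW^+$ and a possibly unbounded $\bSigma^{-1}$ (see \cite{CCH18} for the work required already for a complex Gaussian $\bW$).

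The proof below uses none of these results. We integrate by parts against the ridge matrix $\bX(\bX'\bX+t\bI)^{-1}$, once for $\bS^+$ and twice for $\bS^-$. This matrix and its derivatives are bounded, so the entries are never truncated and no extreme singular value is estimated. The spectral parameter is kept on the negative real axis, where the limiting equations are monotone and uniqueness is immediate. Apart from textbook analysis, the only tool is the bounded differences inequality.

Several ingredients are borrowed. The approximate form of Stein's identity is a standard device for random matrices (see \cite{KKP96,PS11}), and our treatment of $\bS^+$ is a version of the usual derivation of the Marchenko-Pastur equation by this device. A different short derivation for $\bSigma=\bI$ is given in \cite{Y15}. Concentration through rank bounds is also standard (e.g., \cite{GL09}). Pseudo-inverses of Wishart matrices are differentiated inside Stein's identity in \cite{CW12}, and our approximation of $\bW^+$ is the Moore-Penrose-ridge inverse of \cite{BP24}. Relation \eqref{key} below is a resolvent form of subordination, in the spirit of \cite{PV00}. The step that appears to be new is its direct derivation, with an explicit coefficient, from the two identities \eqref{ibp1} and \eqref{ibp2}.

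Section 2 contains the theorem and its complete proof. Section 3 recovers the limits of the Frobenius norms of the two inverses. Section 4 shows that the conditions at the origin in the theorem are necessary, and Section 5 is a summary.

\section{Limiting spectral distributions of $\bS^+$ and $\bS^-$}

We write $F^{\bA}$ for the empirical distribution function (e.d.f.) of the eigenvalues of a symmetric matrix $\bA$, and $\|\cdot\|$ for the spectral norm. For a distribution function $F$ on $[0,\infty)$ let
\[
m_F(z)=\int\frac{dF(\lambda)}{\lambda-z},\qquad
u_F(x)=\int\frac{\lambda\,dF(\lambda)}{\lambda+x}=1-xm_F(-x),
\]
where $z\in\mathbb C\setminus[0,\infty)$ and $x>0$. Note that $F(0)$ is the mass at the origin.

\begin{theorem}\label{th1}
Let $\bSigma_n$ be nonrandom and positive definite with $\sup_n\|\bSigma_n\|<\infty$, and let $H_n=F^{\bSigma_n}$ converge weakly to $H$.
\begin{enumerate}[(i)]
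\item If $H(0)\le 1-c^{-1}$, then almost surely $F^{\bS^+}$ converges weakly to a nonrandom distribution function $P^+$, and for $\Im z>0$
\[
m_{P^+}(z)=-\frac1z\left(2-c^{-1}+\int\frac{dH(\tau)}{z\tau c(zm_{P^+}(z)+1)-1}\right).
\]
\item If $H(0)=0$, then almost surely $F^{\bS^-}$ converges weakly to a nonrandom distribution function $P^-$, and for $\Im z>0$
\[
m_{P^-}(z)=-\frac1z-\frac1z\int\frac{dH(\tau)}{\tau cz^2m_{P^-}(z)\left(1-\frac{c}{1-c-czm_{P^-}(z)}\right)-1}.
\]
\end{enumerate}
\end{theorem}

The conditions on $H(0)$ are not stated in \cite{BP20}. When one of them fails, mass escapes to infinity and the corresponding conclusion is false (Proposition \ref{sharp}). Thus Theorem \ref{th1} covers every case in which the statement of \cite{BP20} holds. In particular, $\|\bSigma^{-1}\|$ may be unbounded.

We will use the usual \emph{continuity criterion}: if $u_{F_n}(x)\to u(x)$ for all rational $x>0$, and $u(x)\to0$ as $x\to\infty$, then $F_n$ converges weakly to the distribution function $F$ determined by $u_F=u$. Indeed, $1-F_n(x)\le2u_{F_n}(x)$ gives tightness, and all limit points have the same Stieltjes transform by the identity theorem.

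Let $\av{\bM}=n^{-1}E\tr\bM$, and let $\partial$ denote the derivative with respect to $\bX$ in the direction $\bU\in\mathbb R^{p\times n}$. A smooth matrix function $\bM=\bM_n(\bX)$ with at most $p+n$ rows and columns is called \emph{regular} if, for some $C$ independent of $n$, $\bX$ and $\bU$, we have $\|\bM\|\le C$ and
\begin{equation}\label{reg}
\|\partial^k\bM\|\le C\|\bU\|^k\ \ (k=1,2),\qquad
\rank\big(\bM(\bX+\bU)-\bM(\bX)\big)\le C\rank\bU.
\end{equation}
Sums, products, transposes and blocks of regular matrices are regular. If $\bM$ satisfies \eqref{reg} and $\|\bM^{-1}\|$ is bounded, then $\bM^{-1}$ is regular, because $\bM_1^{-1}-\bM_2^{-1}=\bM_1^{-1}(\bM_2-\bM_1)\bM_2^{-1}$. The sign $\equiv$ will mean equality up to a fixed number of terms $\bA\bU'\tilde\bA$ with regular $\bA,\tilde\bA$.

\begin{lemma}\label{lem}
Let $\bM$ be regular.
\begin{enumerate}[(a)]
\item If $\bM$ is square, then $n^{-1}\tr\bM-\av{\bM}\to0$ almost surely.
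\item If $\bM$ is $p\times n$ and $\partial\bM\equiv\sum_{k=1}^r\bA_k\bU\tilde\bA_k$ with fixed $r$ and regular $\bA_k,\tilde\bA_k$, then
\[
\av{\bX'\bM}=\sum_{k=1}^r\av{\bA_k}\av{\tilde\bA_k}+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If a function $g$ of $n$ independent arguments changes by at most $b$ when one argument is replaced, then $\Pr(|g-Eg|\ge s)\le2\exp(-2s^2/(nb^2))$ \cite{M89}. As a function of the columns of $\bX$, $\tr\bM$ has this property with $b=2C^2$. Now apply the Borel-Cantelli lemma.

(b) Condition on all entries except $s=X_{ij}$ and write $M_{ij}=f(s)$. Then
\[
|f(s)-f(0)-sf'(0)|\le2C|s|\min(1,|s|),\qquad |f'(s)-f'(0)|\le C|s|.
\]
Since $s$ is distributed as $\xi/\sqrt n$, dominated convergence gives
\[
\big|Esf(s)-n^{-1}Ef'(s)\big|\le\frac{2C}{n}E\left[\xi^2\min\Big(1,\frac{|\xi|}{\sqrt n}\Big)+\frac{|\xi|}{\sqrt n}\right]=o(n^{-1}).
\]
Summing over $i,j$ we get $\av{\bX'\bM}=n^{-2}E\sum_{i,j}\partial M_{ij}/\partial X_{ij}+o(1)$. A term $\bA\bU'\tilde\bA$ of $\partial\bM$ contributes $\tr(\bA'\tilde\bA)=O(n)$ to the last sum, and a term $\bA\bU\tilde\bA$ contributes $\tr\bA\,\tr\tilde\bA$. By (a) and boundedness, $n^{-2}E(\tr\bA\,\tr\tilde\bA)=\av{\bA}\av{\tilde\bA}+o(1)$.
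\end{proof}

We apply the lemma to the ridge matrices defined, for $t>0$, by
\begin{equation}\label{ridge}
\bK=(\bX'\bX+t\bI)^{-1},\qquad\bZ=\bX\bK,\qquad\bQ=\bZ\bX',\qquad\bR=\bI-\bQ.
\end{equation}
They satisfy $\bZ'\bZ\le\bK\le t^{-1}\bI$, $0\le\bQ\le\bI$, $\tr\bQ=n-t\tr\bK$ and
\[
\begin{pmatrix}\bI&\bX\\ \bX'&-t\bI\end{pmatrix}^{-1}
=\begin{pmatrix}\bR&\bZ\\ \bZ'&-\bK\end{pmatrix}.
\]
Hence they are regular for fixed $t$, and differentiation of the inverse gives
\begin{equation}\label{der}
\partial\bZ\equiv\bR\bU\bK,\qquad\partial\bZ'\equiv-\bZ'\bU\bZ',\qquad\partial\bR\equiv-\bR\bU\bZ'.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th1}]
(i) In this part we form the matrices \eqref{ridge} from $\bY$ instead of $\bX$. They remain regular, and $\partial\bZ\equiv\bR\bSigma^{1/2}\bU\bK$. Let $\kappa_n=\av{\bK}\in[0,1/t]$ and $\bD=(\bI+\kappa_n\bSigma)^{-1}$. Lemma \ref{lem}(b) with $\bM=\bSigma^{1/2}\bD\bZ$ gives $\av{\bD\bQ}=\kappa_n\av{\bSigma\bD\bR}+o(1)$. Adding $\av{\bD\bR}$ to both sides, we obtain
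\[
\av{\bD}=\av{\bR}+o(1)=c-1+t\kappa_n+o(1).
\]
So every limit point $\kappa$ of $\kappa_n$ solves
\begin{equation}\label{mp}
c-1+t\kappa=c\int\frac{dH(\tau)}{1+\kappa\tau}.
\end{equation}
The left side is strictly increasing in $\kappa\ge0$ and the right side is nonincreasing. The solution $\kappa(t)$ is therefore unique, and $n^{-1}\tr\bK\to\kappa(t)$ almost surely by Lemma \ref{lem}(a). As $t\to\infty$ we have $\kappa(t)\to0$, so $1-t\kappa(t)\to0$ by \eqref{mp}. By the continuity criterion, $F^{\bY'\bY}$ converges almost surely to a distribution function $\underline F$ with $m_{\underline F}(-t)=\kappa(t)$.

If $\underline F(0)=\lim_{t\to0}t\kappa(t)$ were positive, then $\kappa(t)\to\infty$ as $t\to0$, and \eqref{mp} would give $\underline F(0)=1-c+cH(0)\le0$. Thus $\underline F(0)=0$. The spectrum of $\bS^+$ consists of $p-n$ zeros and the images of the eigenvalues of $\bY'\bY$ under the map $\lambda\mapsto1/\lambda$, $0\mapsto0$, which is continuous $\underline F$-almost everywhere. Hence the limit $P^+$ exists, and
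\[
cz(zm_{P^+}(z)+1)=-m_{\underline F}(1/z).
\]
With $t=-1/z$, equation \eqref{mp} becomes the asserted equation for $z<0$. It extends analytically to $\mathbb C\setminus[0,\infty)$, since $m_{\underline F}(1/z)$ is nonreal for nonreal $z$.

\medskip
(ii) We return to the matrices \eqref{ridge} formed from $\bX$, and put $\bB=\bZ\bZ'=\bQ^2\bW^+$. Write $\alpha\approx\beta$ if $\limsup_n|\alpha-\beta|\to0$ as $t\to0$ through the rationals. A matrix is \emph{uniformly bounded} if its norm has a bound independent of $n$, $t$ and $\bX$.

For $\bSigma=\bI$, equation \eqref{mp} implies $\lim_n\av{\bK}=\kappa(t)\le1/(c-1)$ for all $t$. So $1/\lambda$ is integrable with respect to the corresponding $\underline F$, and by dominated convergence $\lim_nt\av{\bK^2}=\int t(\lambda+t)^{-2}d\underline F(\lambda)\to0$ as $t\to0$. Since $\bR\bX=t\bZ$, the matrices $\bR\bQ=t\bB$ and $\bR\bB=t\bZ\bK\bZ'$ are symmetric and nonnegative definite, with traces at most $t\tr\bK$ and $t\tr\bK^2$. Consequently, for uniformly bounded $\bM$,
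\begin{equation}\label{small}
\av{\bR}\approx c-1,\qquad\av{\bM\bR\bQ}\approx0,\qquad\av{\bM\bR\bB}\approx0.
\end{equation}

Fix $x>0$. In Steps 1--3 we assume that $\bSigma\ge\delta\bI$ for some fixed $\delta>0$.

\smallskip
\emph{Step 1: replacing $\bW^+$ by $\bB$.} The matrices $\bG_0=(\bW^++x\bSigma)^{-1}$ and $\bG=(\bB+x\bSigma)^{-1}$ are uniformly bounded, and $\bG$ is regular for fixed $t$. We have to find the limit of
\[
v_n=\frac pn\,u_{F^{\bS^-}}(x)=\frac1n\tr(\bW^+\bG_0).
\]
If $\bPi$ is the orthogonal projection onto the range of $\bX$, then
\[
\bW^+\bG_0-\bB\bG=x\bSigma\bG(\bW^+-\bB)\bG_0=x\bSigma\bG(\bI+\bQ)(\bPi-\bQ)\bW^+\bG_0.
\]
Here $\bW^+\bG_0=\bI-x\bSigma\bG_0$ is uniformly bounded, and $\bPi-\bQ\ge0$ has trace at most $t\tr\bK$. By Lemma \ref{lem}(a), almost surely $v_n\approx v$, where $v=\av{\bG\bB}$.

\smallskip
\emph{Step 2: two integrations by parts.} Let $\bV=\bZ'\bG\bZ$ and $\theta=\av{\bK(\bI-\bV)}$. Since $0\le\bV\le\bI$, we have $v=\av{\bV}\in[0,1]$ and $0\le\theta\le\av{\bK}$. By \eqref{der},
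\[
\partial(\bG\bZ)=\bG\,\partial\bZ-\bG(\partial\bB)\bG\bZ\equiv\bG\bR\,\bU\,\bK(\bI-\bV)+\bG\bB\,\bU\,\bV.
\]
Let $\bD$ be any nonrandom, uniformly bounded $p\times p$ matrix. Lemma \ref{lem}(b), applied to $\bD\bG\bZ$ and to $\bR\bD\bG\bZ$, yields
\begin{align}
\av{\bD\bG\bQ}&\approx\theta\av{\bD\bG\bR}+v\av{\bD\bG\bB},\label{ibp1}\\
\av{\bD\bG\bR\bQ}&\approx\theta\av{\bD\bG\bR^2}+v\av{\bD\bG\bR\bB}-\av{\bR}\av{\bD\bG\bB}.\label{ibp2}
\end{align}
The factors $\theta$ and $\av{\bD\bG\bB}$ are $O(\av{\bK})$, so they stay bounded in the iterated limit. Using \eqref{small} and $\bR^2=\bR-\bR\bQ$ in \eqref{ibp2}, and inserting the result into \eqref{ibp1}, we get
\begin{equation}\label{pair}
\theta\av{\bD\bG\bR}\approx(c-1)\av{\bD\bG\bB},\qquad
\av{\bD\bG\bQ}\approx(c-1+v)\av{\bD\bG\bB}.
\end{equation}

To find $\theta$, take $\bD=x\bSigma$. Then $\bD\bG=\bI-\bB\bG$, so $\av{\bD\bG}\approx c-v$ and $\av{\bD\bG\bR}\approx c-1$ by \eqref{small}. Hence $\av{\bD\bG\bQ}\approx1-v$, and \eqref{pair} gives $(c-1+v)\theta\approx1-v$.

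For general $\bD$, multiply the two relations \eqref{pair} by $c-1+v$ and $1-v$, respectively, and add them. As $\bR+\bQ=\bI$, the result is
\begin{equation}\label{key}
\av{\bD\bG\bB}\approx a(v)\av{\bD\bG},\qquad a(v)=\frac{1-v}{(c-v)(c-1+v)}.
\end{equation}
The function $a$ is continuous on $[0,1]$ and decreases to $a(1)=0$, because
\begin{equation}\label{a}
\frac1{a(v)}=v+\frac{c(c-1)}{1-v}.
\end{equation}

\smallskip
\emph{Step 3: the fixed point.} For $\bD=(a(v)\bI+x\bSigma)^{-1}$, relation \eqref{key} gives
\[
\av{\bD}=\av{\bD\bG(\bB+x\bSigma)}\approx\av{(a(v)\bI+x\bSigma)\bD\bG}=\av{\bG}.
\]
With $\bI$ in place of $\bD$ it gives $v\approx a(v)\av{\bG}$. Therefore
\begin{equation}\label{fix}
v\approx a(v)\av{\bD}\approx\Phi(v),\qquad\text{where}\quad\Phi(w)=c\int\frac{a(w)\,dH(\tau)}{a(w)+x\tau}.
\end{equation}
We could replace $H_n$ by $H$ because the integrands, for $w\in[0,1]$, are bounded by one and equicontinuous on $[\delta,\infty)$.

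Whenever $H(0)=0$, the function $\Phi$ is continuous and nonincreasing on $[0,1]$, with $\Phi(0)>0=\Phi(1)$. It thus has a unique fixed point $v_*=v_*(x)\in(0,1)$, and
\begin{equation}\label{stab}
|w-v_*|\le|w-\Phi(w)|,\qquad w\in[0,1].
\end{equation}
It follows that $v_n\approx v\approx v_*$. Since $v_n$ and $v_*$ do not depend on $t$, we have $v_n\to v_*$ almost surely.

\smallskip
\emph{Step 4: general $\bSigma$.} Replace each eigenvalue $\tau$ of $\bSigma$ by $\max(\tau,\delta)$, and mark the resulting quantities by $\delta$. The matrix $(\bW^+)^{1/2}\bG_0(\bW^+)^{1/2}$ has trace $nv_n$. It stays between $0$ and $\bI$, and it decreases by a matrix of rank at most $pH_n(\delta)$. Hence
\begin{equation}\label{clip}
0\le v_n-v_n^\delta\le\frac pnH_n(\delta).
\end{equation}
Also $|\Phi^\delta-\Phi|\le cH(\delta)$, so $|v_*^\delta-v_*|\le cH(\delta)$ by \eqref{stab}. Thus $\limsup_n|v_n-v_*|\le2cH(\delta)$ almost surely. Letting $\delta\to0$ and using $H(0)=0$, we again get $v_n\to v_*$. As $x\to\infty$, we have $v_*(x)\le\Phi(0)\to0$. The continuity criterion now gives the almost sure limit $P^-$, with $cu_{P^-}=v_*$.

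\smallskip
\emph{Step 5: complex arguments.} Since $\rank\bS^-\le n$, we have $P^-(0)\ge1-c^{-1}$. So $\underline P=cP^--(c-1)$ is a distribution function on $[0,\infty)$. Put
\[
w(z)=c(1+zm_{P^-}(z))=1+zm_{\underline P}(z),\qquad
\omega(z)=zw(z)-\frac{c(c-1)}{m_{\underline P}(z)}.
\]
Then $w(-x)=v_*(x)$, and \eqref{a} shows that
\[
\omega(z)=\frac{z(c-w(z))(c-1+w(z))}{1-w(z)}=cz^2m_{P^-}(z)\left(1-\frac{c}{1-c-czm_{P^-}(z)}\right).
\]
For $z=-x$, the equality $v_*=\Phi(v_*)$ reads $w(z)=c\int(1-\tau\omega(z))^{-1}dH(\tau)$, which is the asserted equation. For $\Im z>0$, the term $zw(z)=\int\lambda z(\lambda-z)^{-1}d\underline P(\lambda)$ has nonnegative imaginary part and $-1/m_{\underline P}(z)$ has positive imaginary part. So $\omega$ is nonreal off the real axis, and it is negative for $z<0$. Both sides of the equation are therefore analytic on $\mathbb C\setminus[0,\infty)$, and they agree there.
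\end{proof}

\section{Frobenius distance between $\bS^+$ and $\bS^-$}

As observed in \cite{BP20}, $\|\bS^--\bS^+\|_F^2=\|\bS^-\|_F^2-\|\bS^+\|_F^2$. The limits of the two terms, given in \cite[Theorem 2]{BP20}, can be read off from \eqref{mp} and \eqref{fix}. Here we do assume a lower bound on $\bSigma$, because one very small eigenvalue leaves $H$ unchanged but can make $\|\bS^-\|_F$ arbitrarily large.

\begin{corollary}
In the setting of Theorem \ref{th1}, let $\bSigma_n\ge\delta\bI$ for some $\delta>0$, and let the $\bX_n$ be upper left blocks of one infinite i.i.d. array. Put $h_k=\int\tau^{-k}dH(\tau)$ and $\kappa_0=m_{\underline F}(0)$. Then $1/\kappa_0=c\int\tau(1+\kappa_0\tau)^{-1}dH(\tau)$ and, almost surely,
\begin{align*}
\frac1p\|\bS^+\|_F^2&\to\frac1c\left(\frac1{\kappa_0^2}-c\int\frac{\tau^2dH(\tau)}{(1+\kappa_0\tau)^2}\right)^{-1},\\
\frac1p\|\bS^-\|_F^2&\to\frac{1+c(c-1)}{c^2(c-1)^3}\,h_1^2+\frac{h_2}{c^2(c-1)^2}.
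\end{align*}
\end{corollary}

\begin{proof}
For such an array with zero mean and unit variance, the smallest eigenvalue of $\bX'\bX$ tends to $(\sqrt c-1)^2$ almost surely \cite[Theorem 1]{T15}. So $\|\bS^\pm\|$ are eventually bounded by a constant, and the two limits are the second moments of $P^\pm$.

The second moment of $P^+$ is $-\kappa'(0)/c$. Write \eqref{mp} as
\[
t=\frac1\kappa-c\int\frac{\tau\,dH(\tau)}{1+\kappa\tau}.
\]
Evaluating and differentiating at $t=0$ gives the claims on $\kappa_0$ and $\bS^+$.

Let $\mu_k$ be the moments of $P^-$ and let $b=c(c-1)$. As $x\to\infty$, the equality $v_*=\Phi(v_*)$ gives
\[
\frac{\mu_1}x-\frac{\mu_2}{x^2}=\frac{h_1a(v_*)}x-\frac{h_2a(v_*)^2}{x^2}+O(x^{-3}),
\]
while $a(v_*)=1/b-(1+b)c\mu_1/(b^2x)+O(x^{-2})$ by \eqref{a}. Hence $\mu_1=h_1/b$ and $\mu_2=c(1+b)h_1^2/b^3+h_2/b^2$.
\end{proof}

\section{Illustration of the conditions at the origin}

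The matrices $\bSigma_n=n^{-1}\bI$ are positive definite and bounded, and $H$ is the unit mass at zero. In this example $\bS^+=\bS^-=n\bW^+$, so a proportion $1/c$ of the eigenvalues tends to infinity. Mass is lost in the same way whenever a condition of Theorem \ref{th1} on $H(0)$ is violated.

\begin{proposition}\label{sharp}
Let $\bSigma_n$ and $H$ be as in the first sentence of Theorem \ref{th1}. If $H(0)>1-c^{-1}$, then almost surely the sequence $F^{\bS^+}$ is not tight. If $H(0)>0$, then almost surely the sequence $F^{\bS^-}$ is not tight.
\end{proposition}

\begin{proof}
The convergence of $F^{\bY'\bY}$ to $\underline F$ was proved without a condition on $H(0)$. In the first case \eqref{mp} gives $\underline F(0)\ge1-c+cH(0)>0$. The kernel of $\bY'\bY$ equals that of $\bX'\bX$, and its dimension is $o(n)$ because the limit for $\bSigma=\bI$ has no atom at zero. So the proportion of eigenvalues of $\bS^+$ above any fixed level is asymptotically at least $\underline F(0)/c$.

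In the second case \eqref{clip} and Step 3 give
\[
\liminf_nv_n\ge v_*^\delta\ge cH(0)\frac{a(v_*^\delta)}{a(v_*^\delta)+x\delta}.
\]
As $\delta\to0$, every limit point of $v_*^\delta$ is either $1$ or at least $cH(0)$. Thus $\liminf_nv_n\ge\min(1,cH(0))$ for all rational $x>0$. Tightness would force $\sup_nv_n\to0$ as $x\to\infty$.
\end{proof}

\section{Summary}

The limiting spectra of both generalized inverses follow from Lemma \ref{lem}. One application gives the Marchenko-Pastur equation and with it the limit for $\bS^+$. Two more give relation \eqref{key}, which reduces the problem for $\bS^-$ to a fixed point of a decreasing function on $[0,1]$. The limit for $\bS^+$ exists if and only if $H(0)\le1-c^{-1}$, and the limit for $\bS^-$ exists if and only if $H(0)=0$.

\end{document}
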